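# Zero-Delay Compression via Layered Predictive Coding: A Tight Log-Squared Law for Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding can reduce the uplink traffic of federated learning to a few hundredths of a bit per weight. At such rates, the classical additive guarantees do not tell us how much is lost by encoding each update before the later ones are seen. In this paper, we determine the worst-case loss under squared error. Consider any finite-variance source whose law is known and is not affected by the reconstructions. We show that a zero-delay scheme, built from scalar quantizers, entropy coding, and one shared random integer, comes within a factor $1+\varepsilon$ of the distortion of any offline code. Its expected rate is $O(\log^2(1/\varepsilon))$ times the offline rate, uniformly in the source, dimension, horizon, and rate. A Gaussian source shows that no causal code improves this order. In contrast, the classical loop that quantizes the current sample needs a factor $\Theta(1/\varepsilon)$ in the worst case, whatever its predictor. We derive consequences for stationary sources, for finite sets of individual sequences, and for federated averaging with known linear drift and independent workers. The results are information-theoretic, and we do not claim computational efficiency.

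## I. Introduction

In federated learning, workers train a common model by repeatedly uploading updates to a server [1]. The uploads are large, and successive ones are strongly related. Yue, Jin, Wong, and Dai [2] exploited this relation with the tools of video coding: a shared predictor, a scalar quantizer, and an entropy coder. They report compression ratios above 1000, or about 0.03 bit per 32-bit weight.

Their analysis assumes a bound on the prediction residue and does not compare the scheme with the best possible code. The natural benchmark is Shannon's rate–distortion function $R(D)$, which allows the encoder to see the whole sequence and quantize it jointly. A worker has no such freedom. It must spend bits on a component before it knows whether that component will persist.

The classical comparisons are additive. For example, dithered scalar quantization loses at most 0.754 bit per sample [3], [4]. This is 25 times the entire rate reported in [2]. We therefore ask a multiplicative question: *by what factor must the rate increase for a zero-delay coder to reach distortion $(1+\varepsilon)D$?*

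We answer it for squared error and finite-variance sources with a known law that do not react to the reconstructions. Rates are measured in expectation, and shared randomness is allowed. We make four contributions.

1. We construct a layered scalar predictive coder whose rate factor is $O(\log^2(1/\varepsilon))$ for every such source. If rate is measured by mutual information, the factor $1+\ln^2(e/\varepsilon)$ suffices.
2. For $\varepsilon\le 1/200$, we give a Gaussian source on which every causal code needs a factor of at least $\pi^{-2}\ln^2(1/(14\varepsilon))$. The worst-case factor is therefore $\Theta(\log^2(1/\varepsilon))$.
3. We show that coders which quantize the current sample directly have worst-case factor $\Theta(1/\varepsilon)$. Better prediction modes cannot close this exponential gap. Our coder changes the quantizer input to a forecast of what the offline code would reconstruct.
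4. We obtain guarantees for stationary sources and for the cost $D+\lambda R$ on each member of a finite set of sequences. For federated averaging with known linear drift and independent, possibly non-identically distributed workers, we compete with every interactive protocol that approximates the uncompressed trajectory.

Section II discusses earlier work. Sections III–V give the model, the scheme, and its analysis. Section VI presents the worst-case sources, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Predictive Coding in Federated Learning

The scheme of [2] selects among four predictors, one of them motivated by an Ornstein–Uhlenbeck model of stochastic gradient descent. Edin et al. study optimized linear predictors [5] and measure the correlations available in practice [6]. Mitchell et al. [7] tune quantizers through a rate–distortion Lagrangian. Lin, Kostina, and Hassibi [8] determine the best contraction factor for a class of single-worker quantized gradient methods. Our benchmark is the best offline code for the given source.

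### B. Causal Source Coding

Neuhoff and Gilbert [9] showed that time-sharing two entropy-coded scalar quantizers is optimal among causal codes for memoryless sources. For sources with memory, Linder and Zamir [10] found a loss of 0.254 bit per sample at high resolution. At low resolution, Marco and Neuhoff [11] treated memoryless Gaussian sources.

For stationary Gaussian sources, Zamir, Kochman, and Erez [12] attain $R(D)$ using prediction, noncausal filters, and vector quantization. Derpich and Østergaard [13] bound the additive loss of causal schemes. Both works filter the source before quantizing it, and our forecast is a nonlinear relative of those filters.

The nonanticipative rate–distortion function [14] describes causal codes up to an additive logarithmic term per round [15], [16]. Those results compare two causal quantities and leave the gap to $R(D)$ unaddressed. For individual sequences, the codes of [17], [18] compete with reference codes that themselves have limited delay. We know of no earlier bound for squared error and arbitrary sources whose rate factor is polylogarithmic in $1/\varepsilon$.

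### C. Tools Used in the Analysis

Our decoder uses the randomized telescoping sum of McLeish [19] and Rhee and Glynn [20]. The squared logarithm arises as it does in the critical case of multilevel Monte Carlo [21]. Multilevel estimators have also been used to debias gradient compressors [22]. The threshold argument of Lemma 2 is modeled on Cheeger's inequality [23]. The converse uses the classical logarithmic growth of the triangular part of the Hilbert matrix [24]. The main new step is Lemma 4, which supplies a causal hierarchy with the critical balance of rate and error for every source.

## III. System Model

### A. Federated Learning Model

There are $M$ workers, $K$ rounds, and a model $\mathbf w\in\mathbb R^d$ with a fixed initial value. In federated averaging (FedAvg), worker $m$ starts round $k$ from the broadcast $\mathbf w^{(k)}$ and takes $\tau$ stochastic gradient steps of size $\eta$, ending at $\mathbf w_m^{(k,\tau)}$. Without compression, the next broadcast is
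$$\mathbf w^{(k+1)}=\frac1M\sum_{m=1}^M\mathbf w_m^{(k,\tau)}. \tag{1}$$
We first study one stream of $K$ vectors and return to (1) in Section V.

### B. Compression Model

List the $n=dK$ entries of the stream, round by round, as $X=(X_1,\dots,X_n)$. Write $X^t=(X_1,\dots,X_t)$. All random variables take values in standard Borel spaces. Information is measured in nats unless bits are specified, and $h$ is the binary entropy function. Shannon's function is
$$R(D)=\inf\{I(X;\hat X):\ \mathbb E\|X-\hat X\|^2\le D\}.$$

A reconstruction $Z$ is *causal* if each $Z_t$ is a function of $(X^t,U)$, where the seed $U$ is independent of $X$. Taking infima over causal $Z$ with $\mathbb E\|X-Z\|^2\le D$, define
$$R_{\rm c}(D)=\inf H(Z\mid U),\qquad R_{\rm na}(D)=\inf I(X;Z).$$
These are the entropy-coded causal rate and the nonanticipative rate. They satisfy $R\le R_{\rm na}\le R_{\rm c}$. A conditional Shannon code for each round realizes $H(Z\mid U)$ with at most one extra expected bit per round and no delay across rounds.

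We call a coder *direct* if its index $Q_t$ is a function of $(X_t,Q^{t-1},U)$ and $Z_t$ is a function of $(Q^t,U)$. Its rate is $H(Q^n\mid U)$, and $R_{\rm dir}(D)$ is the corresponding infimum. This class contains differential pulse code modulation with any backward-adaptive predictor and scalar quantizer. For $d=1$, it also contains any mode selection based on the current sample and the shared history.

## IV. Proposed Layered Predictive Coding Scheme

Fix a square-integrable source $X$ and a random variable $C$ with $R:=I(X;C)<\infty$. We view $C$ as the output of an offline encoder, so it may depend on all of $X$. Its best reconstruction and the resulting errors are
$$c_t=\mathbb E[X_t\mid C],\qquad D_t=\mathbb E(X_t-c_t)^2.$$
Our scheme is designed from the joint law of $(X,C)$. Neither side observes $C$.

### A. Design of Predictor

The encoder forecasts the offline reconstruction from the samples seen so far:
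$$p_t=\mathbb E[c_t\mid X^t],\qquad V_t=\mathbb E(c_t-p_t)^2. \tag{2}$$

**Lemma 1.** $\mathbb E(X_t-p_t)^2=D_t-V_t$.

*Proof.* See Appendix A.

The forecast is thus at least as accurate as the offline code. The margin $V_t$ can be spent on transmitting it.

### B. Quantization

We refine a quantizer only while a fraction $\kappa$ of its entropy is information about $C$. Such refinements cannot cost more than $R/\kappa$ in total. The next two lemmas describe what remains when no further refinement qualifies.

**Lemma 2.** Let $Y$ be real and square-integrable. If
$$I(\mathbf 1\{Y>\theta\};C)\le\kappa\,H(\mathbf 1\{Y>\theta\})\quad\text{for every }\theta\in\mathbb R,$$
then $\operatorname{Var}(\mathbb E[Y\mid C])\le25\kappa\operatorname{Var}(Y)$.

**Lemma 3.** Let $Y$ be real and square-integrable, with $I(Y;C)<\infty$, and let $\kappa>0$. There is a quantizer index $Q=q(Y)$, with countably many interval cells, such that $\kappa H(Q)\le I(Q;C)$. Moreover, on every cell $E$ of positive probability,
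$$\operatorname{Var}\big(\mathbb E[Y\mid C,E]\,\big|\,E\big)\le25\kappa\operatorname{Var}(Y\mid E). \tag{3}$$

*Proofs.* See Appendix B.

Fix an integer $J\ge0$. The scheme has layers $j=0,\dots,J$, with parameters
$$s_j=(J+1)2^j,\qquad \kappa_j=\frac1{25(1+s_j)}.$$
Layer $j$ produces an index $Q_{j,t}$ for each sample. Let
$$G_{j,t}=(Q_{i,u}:\ i\le j,\ u\le t),$$
and let the state $S_{j,t}$ be the same collection with $Q_{j,t}$ removed.

The shared prediction is $\mathbb E[p_t\mid S_{j,t}]$, and the residue is $p_t-\mathbb E[p_t\mid S_{j,t}]$. For each value of the state, apply Lemma 3 with parameter $\kappa_j$ to the conditional law of the residue and $C$. This defines $Q_{j,t}$ as a function of $X^t$. No layer depends on a higher one. The estimate available from layers $0,\dots,j$ is
$$p_{j,t}=\mathbb E[p_t\mid G_{j,t}].$$

**Lemma 4.** For every $j$ and $t$,
$$\mathbb E(p_t-p_{j,t})^2\le\frac{V_t}{s_j},\qquad H_j:=\sum_{u=1}^nH(Q_{j,u}\mid S_{j,u})\le25(1+s_j)R. \tag{4}$$

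*Proof.* See Appendix C.

### C. Entropy Coding and Reconstruction

The rate bound in (4) doubles from one layer to the next. We therefore send layer $j$ with probability $2^{-j}$ and amplify its contribution by $2^j$.

**Algorithm 1: Layered Predictive Coding**

1. Both sides draw one integer $N\in\{0,\dots,J\}$, independent of $(X,C)$, with $\mathbb P(N\ge j)=2^{-j}$.
2. For each sample $t$, the encoder computes $p_t$ and the indices $Q_{0,t},\dots,Q_{N,t}$.
3. The indices of each round are entropy coded given $N$ and the earlier indices.
4. The decoder outputs
$$Z_t=p_{0,t}+\sum_{j=1}^N2^j\,(p_{j,t}-p_{j-1,t}).$$

The variance introduced in the last step fits within the margin of Lemma 1. We state this for a general base $b$.

**Lemma 5.** Let $x,p$ belong to a real Hilbert space. Let $p_0,\dots,p_J$ be the orthogonal projections of $p$ onto increasing closed subspaces. Let $b>1$ and $S=1+J(b-1)$, and suppose that
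$$\|x-p\|^2=D-V,\qquad \|p-p_j\|^2\le \frac{V}{Sb^j}\quad(0\le j\le J).$$
Let $N\in\{0,\dots,J\}$ satisfy $\mathbb P(N\ge j)=b^{-j}$. Then $z=p_0+\sum_{j=1}^Nb^j(p_j-p_{j-1})$ satisfies
$$\mathbb E_N\|x-z\|^2\le(1+b^{-J})D.$$

*Proof.* See Appendix A.

## V. Analysis of Algorithm

### A. Assumptions

**Assumption 1 (Source).** The source has $\mathbb E\|X\|^2<\infty$. Its law is known to both sides, and its samples are not affected by the seed or the reconstructions.

No stationarity, Gaussianity, or Markov property is needed. The next assumption is used only in Corollary 3.

**Assumption 2 (Linear drift).** The stochastic gradient of worker $m$ at step $t$ of round $k$ is $A_m\mathbf w-\boldsymbol\xi_m^{(k,t)}$. The matrices $A_m$ are fixed and known to all parties. Each family $(\boldsymbol\xi_m^{(k,t)})_{k,t}$ satisfies Assumption 1, and the families of different workers are independent.

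This is a discrete-time version of the Ornstein–Uhlenbeck model considered in [2]. Its driving terms may have different laws on different workers and arbitrary dependence across rounds and coordinates.

### B. Rate–Distortion Analysis

Put $\alpha_J=25\,[(J+1)^2+2]$.

**Theorem 1.** Under Assumption 1, for every $C$ with $I(X;C)<\infty$ and every integer $J\ge0$, Algorithm 1 is causal and satisfies
$$H(Z\mid N)\le H(G_{N,n}\mid N)\le\alpha_J\,I(X;C),$$
$$\mathbb E(X_t-Z_t)^2\le(1+2^{-J})\,D_t\quad\text{for every }t.$$
In particular, for $0<\varepsilon\le1$,
$$R_{\rm c}\big((1+\varepsilon)D\big)\le25\big[(\lceil\log_2(1/\varepsilon)\rceil+1)^2+2\big]\,R(D). \tag{5}$$

*Proof.* See Appendix C.

Replacing the quantizers with Gaussian test channels improves the constant.

**Theorem 2.** Under Assumption 1, for $0<\varepsilon<1$,
$$R_{\rm na}\big((1+\varepsilon)D\big)\le\big[1+\ln^2(e/\varepsilon)\big]\,R(D). \tag{6}$$

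*Proof.* See Appendix D.

**Remark 1.** Theorem 2 has an operational meaning for large models. The conditional strong functional representation lemma [15] simulates a channel with conditional mutual information $I$ bits using shared randomness and a message of conditional entropy at most $I+\log_2(I+1)+4$ bits. Apply it once per round to a causal $Z$ with $I(X;Z)=r$ bits. This gives a zero-delay vector code with the same distortion and at most $r+K\log_2(1+r/K)+5K$ expected bits.

**Remark 2.** Some form of time-sharing is necessary in Theorem 1. Let $X$ be a single fair sign and let $D=1-2\varepsilon$, with $\varepsilon<1/2$. A binary symmetric test channel gives $R(D)\le2\varepsilon$. A deterministic code with distortion $(1+\varepsilon)D<1$ has entropy $\ln2$. Note also that (5) bounds the expected rate: the rare runs with large $N$ can use many more bits.

### C. Consequences

**Corollary 1 (Stationary sources).** Consider a stationary finite-variance source with per-sample rate–distortion function $\bar R(D)<\infty$. For every $J\ge0$ and $\zeta>0$, there is a deterministic causal code with long-run distortion at most $(1+2^{-J})D$ per sample and entropy rate at most $\alpha_J\bar R(D)+\zeta$.

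The next statement needs no probabilistic model. It concerns the Lagrangian cost used for quantizer selection in [2].

**Corollary 2 (Individual sequences).** Let $\mathcal X\subset\mathbb R^{dK}$ be finite. Suppose an offline prefix code spends $\ell(x)$ bits on $x$ and reconstructs it as $\hat x(x)$. For every $J\ge0$ and $\lambda,\zeta>0$, there is a zero-delay coder with shared randomness such that, for every $x\in\mathcal X$,
$$\mathbb E\big[\|x-Z\|^2+\lambda\cdot\text{bits}\big]\le(1+2^{-J})\|x-\hat x(x)\|^2+\lambda\big(\alpha_J\ell(x)+K\big)+\zeta .$$

**Corollary 3 (Federated averaging).** Let Assumption 2 hold, and let $\mathbf w^{(1)},\dots,\mathbf w^{(K)}$ be the uncompressed iterates (1). Consider any terminating interactive protocol with public coins and a free downlink, in which each worker knows all of its own driving terms in advance. Suppose its uplink transcript has entropy $R$ given the coins, and the server finally estimates each $\mathbf w^{(k)}$ with mean squared error $D^{(k)}$.

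Then, for every $J\ge0$, there are separate causal encoders of total rate at most $\alpha_JR$ such that the server holds, after $k$ rounds, a model $\hat{\mathbf w}^{(k)}$ with
$$\mathbb E\|\hat{\mathbf w}^{(k)}-\mathbf w^{(k)}\|^2\le(1+2^{-J})D^{(k)},\qquad k=1,\dots,K.$$

*Proofs.* See Appendix E.

**Remark 3.** For a general loss, Theorem 1 applies to any square-integrable training trajectory with known law, provided its compressed copy is not fed back into training. Assumption 2 permits feedback because a worker can subtract its effect. We prove nothing about feedback through a nonlinear gradient.

## VI. Worst-Case Sources

The squared logarithm cannot be improved, even by vector quantization within each round.

**Theorem 3.** For $0<\varepsilon\le1/200$ and every $d$, there are a horizon $K$, a Gaussian source, and a distortion $D$ with $0<R(D)<\infty$ such that
$$R_{\rm c}\big((1+\varepsilon)D\big)\ge R_{\rm na}\big((1+\varepsilon)D\big)\ge\frac1{\pi^2}\ln^2\!\Big(\frac1{14\varepsilon}\Big)R(D). \tag{7}$$
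This remains true if the encoder sees the whole of the current round.

*Proof.* See Appendix F.

By (5)–(7), the worst-case rate factor is $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$, for both $R_{\rm c}$ and $R_{\rm na}$. For $R_{\rm na}$, the upper and lower bounds differ asymptotically by a factor $\pi^2$. Direct coders obey a different law.

**Theorem 4.** Under Assumption 1, for every $\varepsilon>0$,
$$R_{\rm dir}\big((1+\varepsilon)D\big)\le25(1+1/\varepsilon)R(D).$$
For $0<\varepsilon\le1/8$, there are a binary source and a distortion $D$ with $0<R(D)<\infty$ such that
$$R_{\rm dir}\big((1+\varepsilon)D\big)\ge\frac{R(D)}{12\varepsilon}.$$

*Proof.* See Appendix F.

**Remark 4.** The source in Theorem 4 is a weak persistent signal in strong fresh noise, which resembles a small mean gradient in mini-batch noise. A direct coder must transmit noise in order to reveal the signal. The forecast (2) accumulates the evidence at the encoder first.

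## VII. Conclusion

For finite-variance sources with a known law that do not react to the reconstruction, we have shown that reaching $1+\varepsilon$ times the offline squared error at zero delay costs a rate factor of $\Theta(\log^2(1/\varepsilon))$ in the worst case. Time-shared scalar predictive coding attains this order when it is applied in layers to a forecast of the offline reconstruction. Quantizing the samples directly can be exponentially more expensive. The exact leading constant, efficient implementations, and nonlinear training feedback remain open.

## Appendix A: Proofs of Lemmas 1 and 5

*Lemma 1.* Conditioning on $X^t$ and then, separately, on $C$ gives
$$\mathbb E[X_tp_t]=\mathbb E[X_tc_t]=\mathbb Ec_t^2.$$
Hence
$$\mathbb E(X_t-p_t)^2=(\mathbb EX_t^2-\mathbb Ec_t^2)-(\mathbb Ec_t^2-\mathbb Ep_t^2)=D_t-V_t.\qquad\square$$

*Lemma 5.* Put $\delta_j=\|p-p_j\|^2$. The increments $p_j-p_{j-1}$ are mutually orthogonal, with squared norms $\delta_{j-1}-\delta_j$. The coefficient $b^j\mathbf 1\{N\ge j\}$ has mean $1$ and variance $b^j-1$. Therefore $\mathbb E_Nz=p_J$, and summation by parts gives
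$$\mathbb E_N\|z-p_J\|^2=\sum_{j=1}^J(b^j-1)(\delta_{j-1}-\delta_j)\le(b-1)\sum_{j=0}^{J-1}b^j\delta_j\le V-\frac VS .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|x-p_J\|^2\le\Big(\sqrt{D-V}+b^{-J/2}\sqrt{V/S}\Big)^2\le(1+b^{-J})\Big(D-V+\frac VS\Big).$$
The two left-hand sides sum to $\mathbb E_N\|x-z\|^2$. Since $V-V/S\ge0$, the right-hand sides sum to at most $(1+b^{-J})D$. $\square$

## Appendix B: Proofs of Lemmas 2 and 3

*A binary divergence bound.* Let $\mathrm{kl}(q\|a)$ denote binary relative entropy, where $0<a<1$ and $0\le q\le1$. Put $z=q-a$. We claim that
$$z^2\le4a^{3/2}\,\frac{\mathrm{kl}(q\|a)}{h(a)}\ \ \text{if }z\le\tfrac23\sqrt a,\qquad z\le6a\,\frac{\mathrm{kl}(q\|a)}{h(a)}\ \ \text{if }z>\tfrac23\sqrt a. \tag{8}$$

Let $\phi(u)=(1+u)\ln(1+u)-u\ge0$ for $u\ge-1$. Then
$$\mathrm{kl}(q\|a)=a\phi(z/a)+(1-a)\phi\big(-z/(1-a)\big)\ge a\phi(z/a).$$
The ratio $\phi(u)/u^2=\int_0^1\frac{1-v}{1+uv}\,dv$ is nonincreasing. For $u>0$, the ratio $\phi(u)/u=\frac1u\int_0^u\ln(1+v)\,dv$ is nondecreasing. By concavity of the logarithm, it is at least $\frac12\ln(1+u)$.

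Take $u_*=2/(3\sqrt a)$. The arithmetic–geometric mean inequality gives $(1+u_*)^3\ge\frac{27}4u_*^2=3/a$. Since $h(a)\le a\ln(e/a)$,
$$\frac{\phi(u_*)}{u_*}\ge\frac16\ln\frac ea\ge\frac{h(a)}{6a}.$$
If $z/a\le u_*$, then
$$a\phi(z/a)\ge \frac{z^2}{a}\,\frac{\phi(u_*)}{u_*^2}\ge\frac{z^2h(a)}{4a^{3/2}}.$$
Otherwise, $a\phi(z/a)\ge z\phi(u_*)/u_*\ge zh(a)/(6a)$. This proves (8).

*Lemma 2.* We may assume $\mathbb EY=0$. Put $\sigma^2=\mathbb EY^2$. Let $E_\theta=\{Y>\theta\}$ for $\theta>0$ and $E_\theta=\{Y\le\theta\}$ for $\theta<0$. Define
$$a_\theta=\mathbb P(E_\theta),\qquad q_\theta=\mathbb P(E_\theta\mid C),\qquad z_\theta=q_\theta-a_\theta.$$
Then $\mathbb E[Y\mid C]=\int\operatorname{sign}(\theta)z_\theta\,d\theta$. The hypothesis says that $\mathbb E\,\mathrm{kl}(q_\theta\|a_\theta)\le\kappa h(a_\theta)$.

Write $z_\theta=z'_\theta+z''_\theta$, where $z''_\theta=z_\theta\mathbf 1\{z_\theta>\frac23\sqrt{a_\theta}\}$ lies in $[0,1]$. By (8),
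$$\mathbb E(z'_\theta)^2\le4\kappa a_\theta^{3/2},\qquad\mathbb Ez''_\theta\le6\kappa a_\theta. \tag{9}$$
These bounds also hold when $a_\theta\in\{0,1\}$, because then $z_\theta=0$ almost surely.

Let $a_+=\mathbb P(Y>0)$ and $a_-=\mathbb P(Y<0)$. Let $y(v)$ be the decreasing rearrangement of the positive part $Y_+$. By Cauchy–Schwarz,
$$\int_0^\infty a_\theta^{3/4}d\theta=\int_0^{a_+}\tfrac34v^{-1/4}y(v)\,dv\le\Big(\tfrac98\sqrt{a_+}\;\mathbb EY_+^2\Big)^{1/2}.$$
The negative half-line satisfies the analogous bound. Since $\sqrt{a_+}+\sqrt{a_-}\le\sqrt2$, another application of Cauchy–Schwarz gives
$$\int_{\mathbb R} a_\theta^{3/4}d\theta\le(9\sqrt2/8)^{1/2}\sigma\le1.27\,\sigma.$$
Minkowski's inequality and (9) now yield
$$\Big\|\int\operatorname{sign}(\theta)z'_\theta\,d\theta\Big\|_{L^2}\le2.54\sqrt\kappa\,\sigma .$$

Every measurable $g$ with values in $[0,1]$ satisfies $(\int_0^\infty g)^2\le\int_0^\infty2\theta g(\theta)\,d\theta$. Also $(u-v)^2\le u^2+v^2$ for $u,v\ge0$. Applying these facts to the two half-lines,
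$$\mathbb E\Big(\int\operatorname{sign}(\theta)z''_\theta\,d\theta\Big)^2\le\int2|\theta|\,\mathbb Ez''_\theta\,d\theta\le6\kappa\int2|\theta|a_\theta\,d\theta=6\kappa\sigma^2.$$
The lemma follows because $2.54+\sqrt6<5$. $\square$

*Lemma 3.* Consider countable interval partitions, up to null sets of $Y$. Call a partition with index $Q$ *admissible* if $\kappa H(Q)\le I(Q;C)$. The trivial partition $Q_0$ is admissible. Every admissible partition has entropy at most $I(Y;C)/\kappa$.

Given $Q_i$, choose an admissible refinement $Q_{i+1}$ whose entropy is within $2^{-i}$ of the supremum over all admissible refinements of $Q_i$.

Let $P_i$ be the probability of the cell of $Q_i$ that contains $Y$. These random variables decrease to a limit $P_\infty$. By monotone convergence,
$$\mathbb E[-\ln P_\infty]=\lim_iH(Q_i)<\infty.$$
Thus, almost surely, the intersection of the cells containing $Y$ has positive probability. These intersections form a countable interval partition $Q$ with $H(Q)=\lim_iH(Q_i)$. It is admissible because $I(Q;C)\ge I(Q_i;C)$ for every $i$.

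Any admissible refinement $Q'$ of $Q$ has $H(Q')\le H(Q_{i+1})+2^{-i}$ for all $i$. Hence $H(Q')=H(Q)$.

Suppose a threshold violated the hypothesis of Lemma 2 under the conditional law on a cell $E$ of positive probability. By the chain rule, splitting $E$ at that threshold would give an admissible refinement of strictly greater entropy. This is impossible, so Lemma 2 applies on every such cell and gives (3). $\square$

## Appendix C: Proofs of Lemma 4 and Theorem 1

*Lemma 4.* By induction, each state $S_{j,t}$ is a countably valued function of $X^t$. Therefore
$$I(p_t;C\mid S_{j,t})\le I(X;C\mid S_{j,t})\le R,$$
and Lemma 3 is applicable at every state of positive probability. Averaging its entropy bound over the states gives
$$\kappa_jH_j\le\sum_{t=1}^nI(Q_{j,t};C\mid S_{j,t})\le I(G_{j,n};C)\le R.$$
For the middle inequality, expand $I(G_{j,n};C)$ by the chain rule, ordering the indices first by sample and then by layer. The displayed terms all occur in this expansion, and the remaining terms are nonnegative. This proves the rate bound.

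Now fix an atom $E$ of $G_{j,t}$ with positive probability, and put
$$v=\operatorname{Var}(p_t\mid E),\qquad v'=\mathbb E[(c_t-p_t)^2\mid E].$$
The event $E$ is determined by $X^t$, so $p_t$ remains the conditional mean of $c_t$ given $X^t$ after conditioning on $E$. Consequently,
$$\operatorname{Cov}(p_t,c_t\mid E)=v,\qquad\operatorname{Var}(c_t\mid E)=v+v'.$$
On $E$, the residue differs from $p_t$ by a constant, so (3) holds with $Y=p_t$. Since $c_t$ is a function of $C$, Cauchy–Schwarz gives
$$v^2=\operatorname{Cov}\big(\mathbb E[p_t\mid C,E],\,c_t\,\big|\,E\big)^2\le25\kappa_j\,v(v+v')=\frac{v(v+v')}{1+s_j}.$$
Hence $v\le v'/s_j$. Averaging over $E$ proves the error bound. $\square$

*Theorem 1.* Each $Z_t$ is a function of $(X^t,N)$, so the reconstruction is causal. The chain rule and the fact that conditioning reduces entropy give $H(G_{j,n})\le\sum_{i\le j}H_i$. Therefore
$$H(Z\mid N)\le H(G_{N,n}\mid N)\le\sum_{j=0}^J2^{-j}H_j\le25R\sum_{j=0}^J\big(2^{-j}+J+1\big)\le\alpha_JR.$$

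For fixed $t$, apply Lemma 5 in the space of square-integrable functions of $X$, with $x=X_t$, $p=p_t$, $b=2$, and $S=J+1$. The variables $p_{j,t}$ are projections onto subspaces that increase with $j$. Lemmas 1 and 4 verify the hypotheses with $D=D_t$ and $V=V_t$. This proves the distortion bound.

To obtain (5), take $C=\hat X$ for any $\hat X$ with distortion at most $D$. Then $\sum_tD_t\le D$, and we take the infimum over $\hat X$. $\square$

## Appendix D: Proof of Theorem 2

Fix $C$ as in Section IV, and put $D=\sum_tD_t$ and $V=\sum_tV_t$. If $V=0$, then $Z=p=c$ is causal, has distortion $D$, and satisfies $I(X;Z)\le R$. Assume from now on that $V>0$, which implies $R>0$.

Extend $X,c,p$ to step functions on $(0,n]$, constant on each interval $(t-1,t]$. Use the norm $\|g\|^2=\int_0^n\mathbb Eg(u)^2\,du$.

*One channel.* Let $dY=\sqrt\gamma\,p\,du+dB$, where $B$ is a Brownian motion independent of $(X,C)$. Write $Y^u$ for the path up to time $u$, and define
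$$\hat p(u)=\mathbb E[p(u)\mid Y^u],\qquad\check p(u)=\mathbb E[p(u)\mid Y^u,C],\qquad\delta(\gamma)=\|p-\hat p\|^2.$$
Duncan's theorem [25] states that, for a finite-energy input independent of the noise, the mutual information equals $\gamma/2$ times the integrated causal mean squared error. Thus
$$r(\gamma):=I(p;Y)=\tfrac\gamma2\,\delta(\gamma).$$
Applying the theorem also conditionally on $C$, and using data processing and Pythagoras,
$$R\ge I(C;Y)=I(p;Y)-I(p;Y\mid C)=\tfrac\gamma2\|\check p-\hat p\|^2. \tag{10}$$

The difference $c_t-p_t$ is orthogonal to every square-integrable function of $(X^t,B)$. Hence $\|c-\hat p\|^2=V+\delta$ and
$$\delta=\langle p-\hat p,\,c-\hat p\rangle=\langle\check p-\hat p,\,c-\hat p\rangle.$$
The last equality holds because $c(u)-\hat p(u)$ is a function of $(Y^u,C)$. Cauchy–Schwarz and (10) now give
$$r(\gamma)\,\delta(\gamma)=\tfrac\gamma2\,\delta(\gamma)^2\le R\,\big(V+\delta(\gamma)\big). \tag{11}$$
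In particular, $\delta(\gamma)\to0$ as $\gamma\to\infty$.

*The layers.* Fix $J\ge1$, and put $b=\varepsilon^{-1/J}$, $S=1+J(b-1)$, and $s_j=Sb^j$. The function $r$ is the mutual information of an $n$-dimensional Gaussian channel with a finite-energy input. It is continuous and nondecreasing, with $r(0)=0$ [26].

We can therefore choose $\gamma_0\le\dots\le\gamma_J$ such that
$$r(\gamma_j)\le(1+s_j)R,\qquad\delta(\gamma_j)\le V/s_j.$$
Indeed, if $r$ attains the value $(1+s_j)R$, choose such a point and apply (11). Otherwise, any sufficiently large $\gamma_j$ works.

Send $p$ through independent channels with signal-to-noise ratios $\gamma_j-\gamma_{j-1}$, where $\gamma_{-1}=0$. A weighted sum of channels $0,\dots,j$ is a sufficient statistic at every time and is a single channel with ratio $\gamma_j$. The causal estimates from these collections of channels are projections of $p$ onto increasing closed subspaces.

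By Lemmas 1 and 5, they combine into a process $z$ with $\mathbb E_N\|X-z\|^2\le(1+\varepsilon)D$. Set $Z_t=\int_{t-1}^tz(u)\,du$. This reconstruction is causal, and Jensen's inequality preserves the distortion bound.

Since $\mathbb Eb^N=1+J(1-1/b)\le S$,
$$I(X;Z)\le\mathbb E\,r(\gamma_N)\le(1+S\,\mathbb Eb^N)R\le(1+S^2)R.$$
As $J\to\infty$, $S$ tends to $\ln(e/\varepsilon)$. Taking infima over $J$ and over $C=\hat X$ proves (6). $\square$

## Appendix E: Proofs of the Corollaries

*Corollary 1.* Choose a block length $n$ and a reconstruction $C$ of $X^n$ with distortion at most $nD$ and
$$I(X^n;C)\le n\big(\bar R(D)+\zeta/\alpha_J\big).$$
Apply Algorithm 1 to successive blocks. Replace $N$ by a deterministic schedule with a period of $2^J$ blocks, in which each value $j$ has frequency $\mathbb P(N=j)$. Stationarity gives the distortion bound, and subadditivity of entropy gives the rate bound. $\square$

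*Corollary 2.* Let $g\in\mathbb R^{\mathcal X}$ be the claimed bound without $\zeta$. Let $\mathcal A$ be the set of finite expected cost vectors of randomized zero-delay coders. This set is convex, and its elements are nonnegative.

For a law $\nu$ of full support on $\mathcal X$, take $C$ to be the offline bit string. By Kraft's inequality, $I(X;C)\le\mathbb E_\nu\ell(X)$ bits. Theorem 1, with one Shannon codeword per round, gives some $a\in\mathcal A$ with $\langle\nu,a-g\rangle\le0$.

Suppose that $\mathcal A$ does not meet the open convex set $\{y:y(x)<g(x)+\zeta\text{ for all }x\}$. A separating hyperplane then gives a probability vector $\nu$ with $\langle\nu,a-g\rangle\ge\zeta$ for all $a\in\mathcal A$. Let $\nu'$ be the mixture of $\nu$ with the uniform law, with weight $u$ on the latter. For small $u>0$ and every $a\in\mathcal A$,
$$\langle\nu',a-g\rangle\ge(1-u)\zeta-u\max_xg(x)>0.$$
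Since $\nu'$ has full support, this is a contradiction. $\square$

*Corollary 3.* Put $\Phi_m=(I-\eta A_m)^\tau$ and $\Phi=\frac1M\sum_m\Phi_m$. From any starting point $\mathbf w$, the local steps of round $k$ end at $\Phi_m\mathbf w+\mathbf u_m^{(k)}$, where $\mathbf u_m^{(k)}$ depends only on the worker's driving terms. Whatever model is broadcast, worker $m$ can thus compute
$$\mathbf x_m^{(k+1)}=\Phi\mathbf x_m^{(k)}+\mathbf u_m^{(k)},\qquad\mathbf x_m^{(0)}=0.$$
The streams $\mathbf x_m$ are independent and satisfy Assumption 1. The uncompressed iterates are
$$\mathbf w^{(k)}=\Phi^k\mathbf w^{(0)}+\frac1M\sum_m\mathbf x_m^{(k)}. \tag{12}$$

Let $C$ consist of the public coins and the uplink transcript of the competing protocol. Independence of the streams gives
$$\sum_mI(\mathbf x_m;C)\le I(\mathbf x_1,\dots,\mathbf x_M;C)\le R.$$
Given the coins, the probability of a transcript is a product of factors, each depending on one worker's data. The streams therefore remain independent given $C$, and
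$$D^{(k)}\ge\frac1{M^2}\sum_m\mathbb E\big\|\mathbf x_m^{(k)}-\mathbb E[\mathbf x_m^{(k)}\mid C]\big\|^2. \tag{13}$$

Apply Theorem 1 to each pair $(\mathbf x_m,C)$ with independent seeds, and substitute the reconstructions into (12). Algorithm 1 has $\mathbb EZ_t=\mathbb Ep_{J,t}=\mathbb EX_t$, so the workers' errors are independent and centered. Their mean squared errors add, and comparison with (13) completes the proof. $\square$

## Appendix F: Proofs of Theorems 3 and 4

*Theorem 3.* First take $d=1$. Put $\ell=\ln(1/(14\varepsilon))>0$ and $n=K=\lceil e^{\ell+1}\rceil$. Define the $n\times n$ matrix
$$A_{ts}=\frac1{\pi(t-s+\frac12)}=\frac1{2\pi}\int_0^{2\pi}\big(-ie^{i\theta/2}\big)e^{i(t-s)\theta}\,d\theta .$$
Its symbol has modulus one, so Parseval's identity gives $\|A\|\le1$.

Let $L$ be the lower triangular part of $A$, including the diagonal. The source is $X=LW$ with $W\sim\mathcal N(0,I_n)$. Since $\sum_{k\ge0}(k+\frac12)^{-2}=\pi^2/2$, its energy $\mathcal E=\mathbb E\|X\|^2$ is at most $n/2$.

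*Causal codes.* Let $Z$ be causal and square-integrable. For $s>t$, we have $\mathbb E[W_sZ_t]=0$. Hence
$$\mathbb E\langle X,Z\rangle=\mathbb E\langle AW,Z\rangle=\mathbb E\big\langle A\,\mathbb E[W\mid Z],Z\big\rangle.$$
A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from $\mathcal N(0,I_n)$. Since $L$ is invertible, this gives
$$\mathbb E\|\mathbb E[W\mid Z]\|^2\le2I(W;Z)=2I(X;Z).$$
Using $2\langle a,z\rangle-\|z\|^2\le\|a\|^2$ and $\|A\|\le1$, we conclude that
$$\mathbb E\|X-Z\|^2\ge\mathcal E-2I(X;Z). \tag{14}$$

*An offline code.* The sum of row $t$ of $L$ is
$$\frac1\pi\sum_{k=0}^{t-1}\frac1{k+\frac12}\ge\frac1\pi\Big(2+\sum_{k=2}^t\frac1k\Big)\ge\frac{1+\ln t}\pi.$$
By Jensen's inequality and $n!\ge(n/e)^n$,
$$\frac{\|L\mathbf 1\|^2}n\ge\frac{\ln^2n}{\pi^2}\ge\frac{(\ell+1)^2}{\pi^2}.$$
Let $C$ be the output of a Gaussian test channel applied to $\langle W,\mathbf 1\rangle/\sqrt n$, with mutual information $R_0=\ln(1+1/\ell)$. The reconstruction $\mathbb E[X\mid C]$ has distortion
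$$D=\mathcal E-(1-e^{-2R_0})\frac{\|L\mathbf 1\|^2}n\le\mathcal E-\frac{2\ell+1}{\pi^2}.$$
Thus $0<R(D)\le R_0\le1/\ell$. Moreover,
$$\varepsilon D\le\frac{\varepsilon n}2\le\frac12\Big(\frac e{14}+\varepsilon\Big)<\frac1{\pi^2}.$$
By (14), every causal $Z$ with distortion at most $(1+\varepsilon)D$ satisfies
$$I(X;Z)\ge\frac{\ell}{\pi^2}\ge\frac{\ell^2}{\pi^2}R(D).$$

For general $d$, take $d$ independent copies and replace $A$ by $A\otimes I_d$. Inequality (14) uses only causality across rounds. The quantities $\mathcal E$, $D$, and $R_0$ are all multiplied by $d$, so the same ratio follows. $\square$

*Theorem 4, upper bound.* At each step, apply Lemma 3 to $X_t$, conditionally on $Q^{t-1}$, with $\kappa=\varepsilon/(25(1+\varepsilon))$. Output $Z_t=\mathbb E[X_t\mid Q^t]$. The chain rule gives $H(Q^n)\le I(X;C)/\kappa$. On each atom $E$ of $Q^t$, the law of total variance and (3) give
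$$\operatorname{Var}(X_t\mid E)\le\frac\varepsilon{1+\varepsilon}\operatorname{Var}(X_t\mid E)+\mathbb E[(X_t-c_t)^2\mid E].$$
Rearranging and averaging yields distortion at most $(1+\varepsilon)D_t$. Take $C=\hat X$ and pass to the infimum.

*Theorem 4, lower bound.* Put $\rho=\sqrt{2\varepsilon}\le1/2$ and take $n>3/\rho^4$. Let $\Theta$ be a fair sign. Given $\Theta$, let $X_1,\dots,X_n$ be independent signs with mean $\rho\Theta$. The reconstruction $\hat X_t=\rho\Theta$ has distortion $D=n(1-\rho^2)$, so $0<R(D)\le\ln2$.

Consider a direct coder with rate at most $\ln2/(12\varepsilon)=\ln2/(6\rho^2)$. Given $(Q^{t-1},U)$, its next index is either constant or reveals $X_t$. Let $T$ count the revealed samples.

The conditional probability that $X_t=1$ always lies in $[1/4,3/4]$. Each revealed sample therefore costs at least $h(1/4)\ge\frac45\ln2$, and so
$$\mathbb ET\le\frac5{24\rho^2}.$$
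Each revealed sample contributes at most $\ln2-h((1+\rho)/2)\le\rho^2$ to the information about $\Theta$. Hence $I(\Theta;Q^n\mid U)\le5/24$. By Pinsker's inequality, $\mu_t=\mathbb E[\Theta\mid Q^{t-1},U]$ satisfies $\mathbb E\mu_t^2\le5/12$.

An unrevealed sample has conditional variance $1-\rho^2\mu_t^2$. The total distortion is therefore at least
$$n\Big(1-\frac{5\rho^2}{12}\Big)-\frac5{24\rho^2}>n\Big(1-\frac{\rho^2}2\Big)\ge(1+\varepsilon)D.$$
Thus $R_{\rm dir}((1+\varepsilon)D)\ge\ln2/(12\varepsilon)\ge R(D)/(12\varepsilon)$. $\square$

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] K. Yue, R. Jin, C.-W. Wong, and H. Dai, "Communication-efficient federated learning via predictive coding," *IEEE J. Sel. Topics Signal Process.*, 2022. arXiv:2108.00918.

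[3] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, 1985.

[4] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, 1992.

[5] A. Edin, Z. Chen, M. Kieffer, and M. Johansson, "Temporal predictive coding for gradient compression in distributed learning," arXiv:2410.02478, 2024.

[6] A. Edin, M. Kieffer, M. Johansson, and Z. Chen, "Exploiting correlations in federated learning: Opportunities and practical limitations," arXiv:2604.14751, 2026.

[7] N. Mitchell, J. Ballé, Z. Charles, and J. Konečný, "Optimizing the communication-accuracy trade-off in federated learning with rate-distortion theory," arXiv:2201.02664, 2022.

[8] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508.

[9] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, 1982.

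[10] T. Linder and R. Zamir, "Causal coding of stationary sources and individual sequences with high resolution," *IEEE Trans. Inf. Theory*, 2006.

[11] D. Marco and D. L. Neuhoff, "Low-resolution scalar quantization for Gaussian sources and squared error," *IEEE Trans. Inf. Theory*, 2006.

[12] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, 2008.

[13] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, 2012.

[14] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, 1973.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

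[16] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[17] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, 2001.

[18] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[19] D. McLeish, "A general method for debiasing a Monte Carlo estimator," *Monte Carlo Methods Appl.*, 2011.

[20] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[21] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[22] Z. Zukerman, B. Hamoud, and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," *ICML*, 2025.

[23] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, 1988.

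[24] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

[25] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

[26] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.
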